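\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[round]{natbib}

\floatstyle{ruled}
\newfloat{Algorithm}{thp}{alg}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Simulating Full Examples from Partially Observed Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner may read $k\ge2$ of the $d$ attributes of each training example. How
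many examples does it need in order to produce $n$ complete ones that no test
can tell from a real sample? We answer this for Gaussian data with an unknown,
well-conditioned covariance. For $k\le d/2$ the answer is $(d/k)^2(n+d)$, up to a
logarithmic factor on $n$. Thus the first complete example costs
$\Theta(d^3/k^2)$, and $d$ of them cost about the same. The upper bound is
achieved by an efficient algorithm that fixes in advance what it reads, and the
lower bound holds for every adaptive strategy. The start-up cost appears abruptly
as attributes are withheld. With up to order $\sqrt d$ attributes hidden, one
partial example yields one complete example. With $d^{1/2+\alpha}$ hidden, for any
fixed $\alpha>0$, it takes $\Omega(d)$ of them.
\end{abstract}

\section{Introduction}

Consider a medical study in which $d$ tests are of interest and each volunteer
agrees to take $k$ of them. \citet{CSS10} showed that, if the aim is to fit a
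linear predictor, recruiting more volunteers makes up for the missing tests. Their
main algorithm picks the tests according to its current predictor, so the data it
gathers are tailored to one regression problem. But the organizers of a study may
not know which analyses will be run later. They would rather publish a table of
complete records, distributed as if $n$ volunteers had taken every test. Any
method designed for complete data could then be applied to the table, and its
guarantees would hold.

We ask how many volunteers such a table requires. This number is the exchange
rate between partial and full examples for all learning problems at once. A pair
of tests is seen together in about a $(k/d)^2$ fraction of the volunteers, so a
natural guess is $n(d/k)^2$. For Gaussian data we show that the guess is right,
up to a logarithm, when $n\ge d$, and that it is too small by a factor of $d/n$
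when $n<d$. There is a start-up cost of order $d^3/k^2$, which is paid only once.
The cost remains even if volunteers take nearly all the tests. It disappears when
$n(d-k)^2$ drops below a constant times $d$.

\subsection{Related Work}

The protocol goes back to \citet{BD98}. For linear regression, the bounds of
\citet{CSS10} were improved by \citet{HK12}, who showed that a factor of order
$d/k$ more examples suffices for ridge and Lasso regression. Later work treats
distribution-dependent sampling \citep{KS15}, other losses \citep{BHK16} and
subspace learning \citep{GRES16}. Covariance estimation with missing entries is
studied by \citet{Lo14} and \citet{CZ16}. The latter ask what the effective
number of complete examples is for that task, and their simulations point to the
pair count above. Each of these results concerns one fixed task.

Comparing two experiments by simulating one from the other is due to Blackwell
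and to \citet{LC64}. \citet{ACT20} simulate samples of a discrete distribution
from short messages, each of which may depend on a whole sample. The closest work
to ours is on sample amplification \citep{AGSV20,AGHSV24}, where complete examples
are turned into more complete examples. For Gaussians with unknown covariance,
$n$ examples can be turned into $n+\Theta(n/d)$. Our input contains no complete
example, and as far as we know the resulting problem has not been studied.
Producing a Gaussian sample has also been considered under privacy constraints
\citep{GHKM23}. In that setting, the lower bound of \citet{GLSUZ26} examines the
part of the output outside the span of the data, as one of ours does.

Several of our tools are borrowed. Hiding a few artificial values among real ones
is a device from sample amplification. Splitting a Gaussian observation by
appending noise and rotating is used in average-case reductions \citep{BBH18} and
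in data thinning \citep{DNGBW24}. \citet{BH25} turn samples with a sparse spiked
covariance into a matrix with independent Gaussian noise, and the first stage of
our algorithm has a similar aim. Sampling through a polynomial approximation of
the square root is standard when matrix--vector products are exact \citep{CS14}.
The proof of Theorem~\ref{thm:lower}(b) follows the pattern of fingerprinting and
score attacks \citep{BUV14,CWZ23}. The proof of Theorem~\ref{thm:threshold}
cancels Gaussian noise with imaginary noise, as in \citet{St89}.

\section{Main Results}

We first fix the model. An example is a vector $\x\in\reals^d$. A regression
target, if there is one, is one of the coordinates; revealing it for free, as in
\citet{CSS10}, changes $k$ by at most one. Some assumption on the distribution is
needed, because the uniform distributions on the even and on the odd vertices of
the cube look the same whenever one attribute is hidden. We assume that examples
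are drawn independently from $\N(0,\Sigma)$, where $\Sigma$ is an unknown member of
\[
\G_\kappa=\{\Sigma:\ \kappa^{-1}I\preceq\Sigma\preceq\kappa I\},\qquad \kappa\ge2 .
\]

Let $X=[\x_1,\dots,\x_m]$ be the $d\times m$ matrix of examples. A
\emph{simulator with budget $k$} reads entries of $X$ one at a time, at most $k$
from each column, and outputs a matrix $Y\in\reals^{d\times n}$. Each choice may
depend on private randomness and on all the values seen so far, and examples may
be revisited. We take $2\le k\le d$, since single attributes reveal no
correlations. The simulator is \emph{$\delta$-accurate on $\G_\kappa$} if
\[
\TV\bigl(\mathrm{law}(Y),\ \N(0,\Sigma)^{\otimes n}\bigr)\le\delta
\qquad\text{for every }\Sigma\in\G_\kappa .
\]
Feeding $Y$ to any full-information algorithm, in place of a real sample, then
changes its probability of success by at most $\delta$.

We write $m^\star(n,k)$ for the least $m$ that allows accuracy $1/4$ on $\G_2$.
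The parameter that separates the two regimes of the problem is
\[
\Lambda=\frac{n\,(d-k)^2}{d}.
\]
Throughout, $c$ and $C$ are positive absolute constants that may change from line
to line, $C_\kappa$ depends only on $\kappa$, and $d_0$ is a large absolute
constant. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the
Frobenius norm.

\subsection{Baseline Algorithm}

The simplest simulator invents the values that it cannot read. If their positions
are random and there are few of them, they go unnoticed.

\begin{Algorithm}
\caption{Baseline$(n,k)$}\label{alg:base}
\begin{tabbing}
\quad\=\quad\=\kill
\textbf{for each} of $n$ examples\\
\> read a uniformly random set of $k$ attributes\\
\> fill the other $d-k$ positions with independent $\N(0,1/4)$ values\\
\textsc{Output:} the $n$ completed vectors
\end{tabbing}
\end{Algorithm}

\begin{theorem}\label{thm:base}
Algorithm~\ref{alg:base} uses $m=n$ examples and is $C\sqrt\Lambda$-accurate on
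$\G_2$.
\end{theorem}

For smaller budgets one could estimate $\Sigma$ and sample from the fitted
Gaussian. The usual analysis of this approach asks for Frobenius error
$O(1/\sqrt n)$. Estimating each entry to within $1/(d\sqrt n)$ then takes order
$nd^4/k^2$ examples. The algorithm of the next subsection uses far fewer.

\subsection{Attribute Efficient Simulation}\label{sec:aes}

The idea is to leave the estimation error large, but to control its distribution
exactly, so that it can serve as part of the randomness of the output.

Partition the attributes into at most $4d/k$ blocks, each of size at most
$\lfloor k/2\rfloor$. Let $D$ be the block-diagonal part of $\Sigma$. Reading each
block from a different example and concatenating the pieces gives an exact draw
from $\N(0,D)$. We write $\textsc{Stitch}(n)$ for a matrix of $n$ fresh columns of
this kind. The task is to turn such draws into draws from $\N(0,\Sigma)$, without
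knowing $D$ or $\Sigma$.

The algorithm relies on one operation. Suppose we hold $Z=AQ+\Xi$, where $A$ is
unknown, $Q$ is known, and $\Xi$ has i.i.d.\ centered Gaussian columns.
Multiplying on the right by an orthogonal matrix changes $Q$ and preserves the
law of $\Xi$. This lets us split off a noisy copy of $AU$ for a matrix $U$ of our
choice. Formally, for $Q\in\reals^{p\times N}$ and $U\in\reals^{p\times s}$ with
$N\ge p+s$, the operation $\textsc{Split}(Z,Q,U)$ does the following.
\begin{itemize}
\item It fails unless $UU^T\preceq QQ^T$.
\item It pads $(QQ^T-UU^T)^{1/2}$ with zero columns to get
$Q'\in\reals^{p\times(N-s)}$. It finds an orthogonal $O$ with $QO=[U,Q']$, which
exists because the rows of $Q$ and of $[U,Q']$ have the same Gram matrix.
\item It writes $ZO=[Z_1,Z']$, where $Z_1$ has $s$ columns, and returns
$(Z_1,Z',Q')$.
\end{itemize}

The first stage applies \textsc{Split} to the regression of one block on another.
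It obtains $\lambda\Sigma D^{-1}$, for a large scalar $\lambda$, plus noise whose
columns are i.i.d.\ $\N(0,D)$. The second stage applies \textsc{Split} to this
matrix repeatedly, in order to compute noisy products with
\begin{equation}\label{eq:A}
A=\rho^{-1}\bigl(I-\kappa^{-2}\Sigma D^{-1}\bigr),\qquad \rho=1-\tfrac12\kappa^{-4}.
\end{equation}
These products are used to evaluate a power series in $A$ by Horner's rule, with
noise of size $\tau_t$ at depth $t$. The series is chosen to supply the covariance
that the noise does not:
\begin{equation}\label{eq:series}
\tau_t=\frac1{2\kappa(t+1)^2},\qquad
\sum_{t\ge0}\gamma_tz^t=\Bigl(\kappa^2(1-\rho z)-\sum_{t\ge0}\tau_t^2z^{2t}\Bigr)^{1/2}.
\end{equation}
The coefficients $\gamma_t$ depend only on $\kappa$. The whole procedure, Attribute
Efficient Simulation (AES), is given in Algorithm~\ref{alg:aes}.

\begin{Algorithm}
\caption{AES$(n,k)$. Parameters: $\kappa,T,\lambda,N$}\label{alg:aes}
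\begin{tabbing}
\quad\=\quad\=\kill
\textbf{for each} ordered pair of blocks $(K,J)$\\
\> read $|J|$ fresh examples on $J$ into a square matrix $X'$, and set $U=\lambda I+X'$\\
\> \textbf{if} $K=J$ \textbf{then} $Z^\circ_{JJ}=U$\\
\> \textbf{else}\\
\>\> read $N$ fresh examples on $K\cup J$ into matrices $X_K,X_J$\\
\>\> $Z^\circ_{KJ}=$ first output of $\textsc{Split}(X_K,X_J,U)$\\
$Z=\kappa^2\lambda I-Z^\circ$ ; \ $Q=\kappa^2\rho\lambda I$ ; \ $G=\textsc{Stitch}(n)$ ; \ $Y_T=0$\\
\textbf{for} $t=T-1,\dots,0$\\
\> $(Z_1,Z,Q)=\textsc{Split}\bigl([Z,\textsc{Stitch}(n)],\ [Q,0],\ Y_{t+1}/\tau_t\bigr)$\\
\> $Y_t=\tau_tZ_1+\gamma_tG$\\
\textsc{Output:} $Y_0$, or the zero matrix if some \textsc{Split} failed
\end{tabbing}
\end{Algorithm}

\begin{theorem}\label{thm:aes}
Let $2\le k\le d$, $n\ge1$, $\kappa\ge2$ and $\delta\in(0,1/2]$. For a suitable
choice of $T,\lambda,N$, AES is $\delta$-accurate on $\G_\kappa$ and uses
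\[
m\le C_\kappa\,\frac{d^2}{k^2}\Bigl(d+n\log\frac{nd}{\delta}\Bigr)
\]
examples.
\end{theorem}

AES performs polynomially many matrix products and singular value decompositions.
The positions it reads do not depend on the data. Its cost is the same, up to
constants, for every $n\le d/\log d$.

\subsection{Lower bounds and negative results}

Both terms in Theorem~\ref{thm:aes} are needed, even for adaptive simulators.

\begin{theorem}\label{thm:lower}
Let $d\ge d_0$ and $n\ge1$.
\begin{itemize}
\item[(a)] For every $k$, we have $m^\star(n,k)\ge c\,nd^2/k^2$.
\item[(b)] For $k\le cd$, we have $m^\star(n,k)\ge c\,d^3/k^2$.
\end{itemize}
\end{theorem}

Part (a) is the pair count. Part (b) comes from a concrete learning problem: when
all pairs of attributes are weakly and randomly correlated, find bounded weights
$\bu$ for which the variance of $\inner{\bu,\x}$ exceeds $\|\bu\|^2$ by
$\Omega(d)$. One full example solves this problem, since its own rounded
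coordinates will do as weights. The proof shows that $o(d^3/k^2)$ partial examples
do not.

This leaves the large budgets. One might expect the cost to grow gradually once
the Baseline stops working. Instead it jumps.

\begin{theorem}\label{thm:threshold}
If $d\ge d_0$ and $\Lambda\ge C$, then $m^\star(n,k)\ge c\,d^{\,1-C/\log\Lambda}$.
\end{theorem}

Outside the range of Theorem~\ref{thm:lower}(b) the ratio $d/k$ is bounded, so the
four theorems combine as follows.

\begin{corollary}
Let $d\ge d_0$. If $\Lambda\le c$, then $cn\le m^\star(n,k)\le n$. If
$\Lambda\ge C$, then
\[
c\,d^{-C/\log\Lambda}\,\frac{d^2}{k^2}\,(d+n)\ \le\ m^\star(n,k)\ \le\
C\,\frac{d^2}{k^2}\,\bigl(d+n\log(nd)\bigr).
\]
\end{corollary}

The factor $d^{-C/\log\Lambda}$ is $d^{-o(1)}$ as soon as $\Lambda\to\infty$. It is
a constant when $\Lambda$ is at least a fixed power of $d$, and in particular when
$k\le d/2$. For a single example and any fixed $\alpha>0$ we get
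\[
m^\star(1,k)=
\begin{cases}
1&\text{if } d-k\le c\sqrt d,\\
\Theta(d^3/k^2)&\text{if } d-k\ge d^{1/2+\alpha}.
\end{cases}
\]
In \citet{CSS10}, the adaptive algorithm has a much better guarantee than the
nonadaptive one. For simulation with $k\le d/2$, adaptivity saves at most a
logarithmic factor.

\section{Proof Sketch of Theorem~\ref{thm:threshold}}

We outline the argument here; the appendix proves all four theorems in full. Let
$j=d-k$, suppose that $m\ll d$, and consider the fraction of $\|Y\|_F^2$ that lies
outside the span of the $m$ \emph{complete} examples.

First, this fraction is at least of order $j/d$. Whichever combination of the
examples the simulator aims at, it does not know the contribution of the hidden
entries. That contribution is mostly orthogonal to the span.

Second, an accurate simulator must make the fraction tiny, even if it has full
information. We write $\Sigma^{-1}=I+H/8$ and choose a prior under which, given
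the data, $H$ is essentially $V=-XX^T/(8d)$ plus a Gaussian symmetric matrix. A
tester who knows $H$ but not $X$ can therefore estimate $\tr(Y^Tp(V)Y)$ for a
polynomial $p$. The nonzero eigenvalues of $V$ are within $O(\sqrt{m/d})$ of a
constant $-a$. So $p(z)=(z+a)^{2\ell}$ is at most $(Cm/d)^\ell$ on the span of the
data, and equals $a^{2\ell}$ on its complement. In effect, the tester measures the
distance from $Y$ to a span that it has never seen. The first $n$ columns of $X$
are a real sample at distance zero, and the tester must treat $Y$ as it treats them.

Accounting for the error of the estimate, we arrive at
\[
\frac jd\ \le\ \Bigl(\frac{Cm}d\Bigr)^\ell+\frac{C^\ell}{\sqrt{nd}} .
\]
The last term is negligible for $\ell$ up to order $\log\Lambda$, and the theorem
follows by taking an $\ell$-th root.

\section{Discussion and Extensions}

We have determined how many partially observed Gaussian examples can stand in for
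$n$ complete ones. Two gaps remain: a logarithmic factor when $n>d/\log d$, and
the factor $d^{C/\log\Lambda}$ close to the threshold. We have not optimized the
dependence on $\kappa$. The lower bounds hold for every $\kappa\ge2$, but
Theorem~\ref{thm:base} is proved only for $\kappa=2$.

AES extends to an unknown mean $\mu$. Differences of two examples read on the same
attributes, divided by $\sqrt2$, are centered examples. An average of
$s=\lceil10\kappa^2\rceil$ uncentered stitched vectors has law $\N(\mu,D/s)$. It
suffices to add one such average to each output column and to subtract $1/s$
inside the square root in~\eqref{eq:series}.

Other families are also determined by their pairwise marginals, Ising models for
instance. Our algorithm depends on rotation invariance, and we do not know whether
the same exchange rate holds for them.

{\small
\begin{thebibliography}{99}
\bibitem[Acharya et al.(2020)]{ACT20} J. Acharya, C. Canonne and H. Tyagi. Inference under information constraints II: communication constraints and shared randomness. \emph{IEEE Trans. Inform. Theory}, 2020.
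\bibitem[Axelrod et al.(2020)]{AGSV20} B. Axelrod, S. Garg, V. Sharan and G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. \emph{ICML}, 2020.
\bibitem[Axelrod et al.(2024)]{AGHSV24} B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant. On the statistical complexity of sample amplification. \emph{Ann. Statist.}, 2024.
\bibitem[Ben-David and Dichterman(1998)]{BD98} S. Ben-David and E. Dichterman. Learning with restricted focus of attention. \emph{J. Comput. System Sci.}, 1998.
\bibitem[Brennan et al.(2018)]{BBH18} M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem[Bresler and Harbuzova(2025)]{BH25} G. Bresler and A. Harbuzova. Computational equivalence of spiked covariance and spiked Wigner models via Gram--Schmidt perturbation. arXiv:2503.02802, 2025.
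\bibitem[Bullins et al.(2016)]{BHK16} B. Bullins, E. Hazan and T. Koren. The limits of learning with missing data. \emph{NIPS}, 2016.
\bibitem[Bun et al.(2014)]{BUV14} M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem[Cai et al.(2023)]{CWZ23} T. T. Cai, Y. Wang and L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.
\bibitem[Cai and Zhang(2016)]{CZ16} T. T. Cai and A. Zhang. Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data. \emph{J. Multivariate Anal.}, 2016.
\bibitem[Carbery and Wright(2001)]{CW01} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\reals^n$. \emph{Math. Res. Lett.}, 2001.
\bibitem[Cesa-Bianchi et al.(2010)]{CSS10} N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Efficient learning with partially observed attributes. \emph{ICML}, 2010. arXiv:1004.4421.
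\bibitem[Chow and Saad(2014)]{CS14} E. Chow and Y. Saad. Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions. \emph{SIAM J. Sci. Comput.}, 2014.
\bibitem[Davidson and Szarek(2001)]{DS01} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Dharamshi et al.(2024)]{DNGBW24} A. Dharamshi, A. Neufeld, L. Gao, J. Bien and D. Witten. Decomposing Gaussians with unknown covariance. arXiv:2409.11497, 2024.
\bibitem[Gaucher et al.(2026)]{GLSUZ26} R. Gaucher, E. Linder, A. Smith, J. Ullman and L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.
\bibitem[Ghazi et al.(2023)]{GHKM23} B. Ghazi, X. Hu, R. Kumar and P. Manurangsi. On differentially private sampling from Gaussian and product distributions. arXiv:2306.12549, 2023.
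\bibitem[Gonen et al.(2016)]{GRES16} A. Gonen, D. Rosenbaum, Y. Eldar and S. Shalev-Shwartz. Subspace learning with partial information. \emph{JMLR}, 2016.
\bibitem[Hazan and Koren(2012)]{HK12} E. Hazan and T. Koren. Linear regression with limited observation. \emph{ICML}, 2012.
\bibitem[Kukliansky and Shamir(2015)]{KS15} D. Kukliansky and O. Shamir. Attribute efficient linear regression with distribution-dependent sampling. \emph{ICML}, 2015.
\bibitem[Le Cam(1964)]{LC64} L. Le Cam. Sufficiency and approximate sufficiency. \emph{Ann. Math. Statist.}, 1964.
\bibitem[Lounici(2014)]{Lo14} K. Lounici. High-dimensional covariance matrix estimation with missing observations. \emph{Bernoulli}, 2014.
\bibitem[Stefanski(1989)]{St89} L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods}, 1989.
\end{thebibliography}
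}

\appendix
\section{Proofs}

Let $W$ denote a random symmetric $d\times d$ matrix with density proportional to
$\exp(-d\|W\|_F^2/4)$. With respect to the Frobenius inner product, $W$ is a
Gaussian vector whose covariance is $2/d$ times the identity. We use four standard
facts.

\begin{itemize}
\item[(F1)] A $p\times N$ standard Gaussian matrix has norm at most
$\sqrt N+\sqrt p+s$. If $p\le N$, its least singular value is at least
$\sqrt N-\sqrt p-s$. Each statement fails with probability at most $e^{-s^2/2}$.
Also, $\prob[\|W\|>2+s]\le2e^{-ds^2/4}$ \citep{DS01}. Hence $\E\|W\|^p\le C^p$ for
$1\le p\le4d$.
\item[(F2)] If $\Sigma\in\G_2$ and $m\le d$, then with probability at least $0.999$,
\[
\bigl\|X^TX/d-(\tr\Sigma/d)I\bigr\|\le C\sqrt{m/d}.
\]
This is Bernstein's inequality for $\|X\mathbf v\|^2$, with a union bound over a
$1/4$-net of at most $9^m$ unit vectors $\mathbf v$. If $m/d$ is below a small
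constant, then on this event the eigenvalues of $X^TX$ lie in $[d/4,4d]$.
\item[(F3)] If $\mathbf g$ is Gaussian with covariance at most $\sigma^2I$, then
$\Var f(\mathbf g)\le\sigma^2\,\E\|\nabla f(\mathbf g)\|^2$ (Poincar\'e inequality).
\item[(F4)] If $p$ is a polynomial of degree at most two in a Gaussian vector, then
$\prob[\,|p|<\eta\,\E|p|\,]\le C\sqrt\eta$ \citep{CW01}.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:base}}

Let $P=\N(0,\Sigma)$. Let $\mathcal K$ be the Markov kernel that replaces one
uniformly chosen coordinate by an independent $\N(0,1/4)$ value.

\begin{lemma}\label{lem:one}
For $\Sigma\in\G_2$ we have $\chi^2(P\mathcal K\,\|\,P)\le C/d$.
\end{lemma}

\begin{proof}
Put $\Theta=\Sigma^{-1}$. Given the other coordinates, $x_i$ has variance
$s_i^2=1/\Theta_{ii}\in[1/2,2]$, and it differs from its conditional mean by
$r_i=s_i^2(\Theta\x)_i$. So the density of $P\mathcal K$ with respect to $P$ is
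\[
L=\frac1d\sum_iL_i,\qquad L_i=2s_i\exp\Bigl(-2x_i^2+\frac{r_i^2}{2s_i^2}\Bigr).
\]
We have $\nabla L_i=L_i(-4x_i\e_i+r_i\Theta\e_i)$. Thus
$\nabla L=(-4\mathbf a+\Theta\mathbf b)/d$, where $a_i=x_iL_i$ and $b_i=r_iL_i$. By
(F3) and $\|\Theta\|\le2$,
\[
\chi^2(P\mathcal K\,\|\,P)=\Var L\le\frac C{d^2}\sum_i\E\bigl[(x_i^2+r_i^2)L_i^2\bigr].
\]
It remains to bound each term by a constant. Drop the index $i$ and write
$x=r+\omega g$, where $g\sim\N(0,1)$ is independent of $r\sim\N(0,s^2)$ and
$\omega^2=\Sigma_{ii}-s^2$. The Kantorovich inequality gives
$\Sigma_{ii}\Theta_{ii}\le(2+\frac12)^2/4=25/16$, so $\omega^2\le9s^2/16$. In the
variables $(x,g)$, the term is at most
\[
C\iint(x^2+g^2)\exp\Bigl(-4x^2-\frac{g^2}2+\frac{(x-\omega g)^2}{2s^2}\Bigr)\,dx\,dg .
\]
By Cauchy--Schwarz,
\[
\frac{(x-\omega g)^2}{2s^2}\le\frac{1/8+\omega^2}{s^2}\Bigl(4x^2+\frac{g^2}2\Bigr)
\le\frac{13}{16}\Bigl(4x^2+\frac{g^2}2\Bigr),
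\]
so the integral is bounded by an absolute constant.
\end{proof}

By Lemma~\ref{lem:one}, the bound $\KL\le\chi^2$ and Pinsker's inequality,
$\TV((P\mathcal K)^{\otimes n},P^{\otimes n})\le C\sqrt{n/d}$. Let $j=d-k$. Applying
a kernel does not increase total variation, so the triangle inequality gives
\[
\TV\bigl((P\mathcal K^j)^{\otimes n},P^{\otimes n}\bigr)\le Cj\sqrt{n/d}=C\sqrt\Lambda .
\]
The output of the Baseline has the law $(P\mathcal K^j)^{\otimes n}$ conditioned on
no coordinate of an example being chosen twice. A repetition has probability at
most $nj^2/(2d)=\Lambda/2$. The total error is therefore at most
$C\sqrt\Lambda+\Lambda/2$. This proves the theorem for $\Lambda\le1$, and for
$\Lambda>1$ there is nothing to prove. \qed

\subsection{Proof of Theorem~\ref{thm:aes}}

Call a random matrix \emph{$\Gamma$-noise} if its columns are i.i.d.\ $\N(0,\Gamma)$.
We take
\[
T=\lceil C'_\kappa\log(nd/\delta)\rceil,\qquad
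\lambda=C''_\kappa\sqrt{d+nT},\qquad N=\lceil36\kappa^2\lambda^2\rceil ,
\]
with large enough constants. In particular, $\lambda^2\ge d$ and
$\lambda^2\ge T\ge2\log(6d^2/\delta)$. With $b\le4d/k$ blocks, AES uses at most
$b^2(N+k)+bn(T+1)$ examples, which is within the stated bound. It reads at most two
blocks of each.

\begin{lemma}\label{lem:split}
Let $Z=BQ+\Xi$ for a fixed matrix $B$. Suppose that $Q$ and $U$ are measurable with
respect to a $\sigma$-field $\mathcal F$, and that $\Xi$ is $\Gamma$-noise
independent of $\mathcal F$. Then there is $\Gamma$-noise $[\Xi_1,\Xi']$,
independent of $\mathcal F$, such that $\textsc{Split}(Z,Q,U)$ either fails or
returns $Z_1=BU+\Xi_1$ and $Z'=BQ'+\Xi'$.
\end{lemma}

\begin{proof}
Choose $O$ as a measurable function of $(Q,U)$, with $O=I$ in case of failure, and
put $[\Xi_1,\Xi']=\Xi O$. Given $\mathcal F$, the matrix $O$ is fixed and
orthogonal, so $\Xi O$ is $\Gamma$-noise.
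\end{proof}

We now analyze the first stage.

\begin{lemma}\label{lem:stage1}
There is $D$-noise $\Xi\in\reals^{d\times d}$ such that, with probability at least
$1-\delta/3$, the first stage does not fail and $Z^\circ=\lambda\Sigma D^{-1}+\Xi$.
\end{lemma}

\begin{proof}
Fix $K\ne J$. Let $B=\Sigma_{KJ}\Sigma_{JJ}^{-1}$, which is the $(K,J)$ block of
$\Sigma D^{-1}$, and let $\Gamma=\Sigma_{KK}-B\Sigma_{JJ}B^T$. Then $X_K-BX_J$ is
$\Gamma$-noise independent of $(X_J,X')$. By Lemma~\ref{lem:split}, unless
\textsc{Split} fails,
\[
Z^\circ_{KJ}=B(\lambda I+X')+\Xi_1=\lambda B+\Xi_{KJ},\qquad \Xi_{KJ}:=BX'+\Xi_1 .
\]
Since $\Xi_1$ is independent of $X'$ and $B\Sigma_{JJ}B^T+\Gamma=\Sigma_{KK}$, the
matrix $\Xi_{KJ}$ is $\Sigma_{KK}$-noise. For $K=J$ the same holds with $B=I$ and
$\Xi_{JJ}=X'$. Different ordered pairs use different examples. So the blocks
$\Xi_{KJ}$ are independent, and together they form $D$-noise.

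By (F1) with $s=\lambda\ge\sqrt d$, except with probability $2e^{-\lambda^2/2}$,
\[
\|U\|\le\lambda+3\sqrt\kappa\,\lambda\le4\sqrt\kappa\,\lambda
\le\kappa^{-1/2}(\sqrt N-2\lambda)\le\sigma_{\min}(X_J),
\]
and then \textsc{Split} succeeds. A union bound over at most $d^2$ pairs completes
the proof.
\end{proof}

Next we check that the series~\eqref{eq:series} is well defined.

\begin{lemma}\label{lem:series}
The series~\eqref{eq:series} converges for $|z|<1$, its coefficients are real, and
$\sum_t(\gamma_t/\tau_t)^2\le C_\kappa$.
\end{lemma}

\begin{proof}
Let $g(z)=\kappa^2(1-\rho z)-\sum_t\tau_t^2z^{2t}$. For $|z|<1$,
\[
\mathrm{Re}\,g(z)\ge\frac1{2\kappa^2}-\frac1{4\kappa^2}\sum_{t\ge1}t^{-4}\ge\frac1{5\kappa^2}.
\]
So the principal root $q=\sqrt g$ is analytic in the unit disc, real on $(-1,1)$,
and bounded away from zero. Since $\sum_tt^2\tau_t^2<\infty$, the functions
$g,g',g''$ are bounded in the disc, and hence so are $q,q',q''$. Parseval's identity
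for $q$ and $q''$ gives $\sum_t(t+1)^4\gamma_t^2\le C_\kappa$.
\end{proof}

\paragraph{An ideal run.}
On the event of Lemma~\ref{lem:stage1}, the second stage starts from $Z=AQ-\Xi$,
where $A$ is given by~\eqref{eq:A} and $QQ^T\succeq\lambda^2I$. Consider a run that
always starts from this $Z$. The appended columns $\textsc{Stitch}(n)$ equal
$A\cdot0$ plus fresh $D$-noise. So Lemma~\ref{lem:split} applies at each step $t$,
with $\mathcal F$ generated by $G$ and the noise matrices
$\Xi_{T-1},\dots,\Xi_{t+1}$ split off so far. It yields a new $D$-noise $\Xi_t$, and
the noise remaining in $Z$ is independent of $G,\Xi_{T-1},\dots,\Xi_t$. After a
failure, we define the later $\Xi_t$ to be fresh $D$-noise. In this way
$G,\Xi_0,\dots,\Xi_{T-1}$ are independent $d\times n$ matrices of $D$-noise. Until a
failure occurs, the iterates of the run agree with the \emph{ideal iterates}
\begin{equation}\label{eq:ideal}
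Y_t=AY_{t+1}+\tau_t\Xi_t+\gamma_tG=\sum_{s=0}^{T-1-t}A^s\,\tau_{t+s}\,M_{t+s},
\qquad M_t:=\Xi_t+\frac{\gamma_t}{\tau_t}G .
\end{equation}

Since $D\in\G_\kappa$, the matrix $R=D^{-1/2}\Sigma D^{-1/2}$ has spectrum in
$[\kappa^{-2},\kappa^2]$. Therefore
\[
\tilde A:=D^{-1/2}AD^{1/2}=\rho^{-1}(I-\kappa^{-2}R)
\]
is symmetric with spectrum in $[0,\theta]$, where $\theta=(1-\kappa^{-4})/\rho<1$.
It follows that $\|A^s\|\le\kappa\theta^s$.

\paragraph{Failures are rare.}
Let $U_t=Y_{t+1}/\tau_t$ for the ideal iterates. Step $t$ subtracts $U_tU_t^T$ from
$QQ^T$. So no step fails if $\|[U_0,\dots,U_{T-1}]\|\le\lambda$. By~\eqref{eq:ideal},
\[
U_t=\sum_{s\ge0}A^s\,\frac{\tau_{t+1+s}}{\tau_t}\,M_{t+1+s},
\]
where $M_t=0$ for $t\ge T$. The ratios are at most one. Shifting the blocks of a
matrix and scaling them by such ratios does not increase its norm. Hence, using
Lemma~\ref{lem:series},
\[
\|[U_0,\dots,U_{T-1}]\|\le\frac{\kappa}{1-\theta}\,\|[M_0,\dots,M_{T-1}]\|
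\le C_\kappa\bigl(\|[\Xi_0,\dots,\Xi_{T-1}]\|+\|G\|\bigr).
\]
By (F1) with $s=\sqrt T$, the right side is at most $C_\kappa\sqrt{d+nT}\le\lambda$,
except with probability $2e^{-T/2}\le\delta/3$.

\paragraph{The ideal output is accurate.}
By~\eqref{eq:ideal}, the columns of $D^{-1/2}Y_0$ are i.i.d.\ centered Gaussians with
covariance
\[
R_T=\Bigl(\sum_{t<T}\gamma_t\tilde A^t\Bigr)^2+\sum_{t<T}\tau_t^2\tilde A^{2t}.
\]
By~\eqref{eq:series}, the same expression with infinite sums equals
$\kappa^2(I-\rho\tilde A)=R$. The coefficients are bounded and
$\|\tilde A\|\le\theta$, so $\|R_T-R\|\le C_\kappa\theta^T$. The formula for the KL
divergence between Gaussians and Pinsker's inequality give
\[
\TV\bigl(\mathrm{law}(Y_0),\N(0,\Sigma)^{\otimes n}\bigr)\le C_\kappa\sqrt{nd}\;\theta^T\le\delta/3 .
\]
The real output equals the ideal one except with probability $2\delta/3$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

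We may assume that the simulator reads exactly $k$ attributes of each example, by
adding reads at the end. Let $S_t$ be the set read from $\x_t$, and let
$\Sigma_{S_t}$ be the corresponding principal submatrix. The \emph{transcript}
consists of the random seed and the sequence of values read. Each position is
determined by the seed and the earlier values, so induction on the number of reads
gives two properties.
\begin{itemize}
\item[(T1)] Given the seed, the values read have density
$\prod_tp_{\Sigma_{S_t}}(\x_{t,S_t})$, where $p_\Gamma$ is the density of $\N(0,\Gamma)$.
\item[(T2)] Given the transcript, or any initial part of it, the examples are
independent. The unread part of each has its usual Gaussian conditional law given
the part that was read.
\end{itemize}
Also $m\ge1$, because $\N(0,I/2)$ and $\N(0,2I)$ are at distance more than $1/2$ for
large $d$. We prove part (b) first. Keeping only the first output column, we may
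take $n=1$.

\paragraph{The distribution.}
Let $\Sigma(W)=I+W/8$, which belongs to $\G_2$ when $\|W\|\le4$. Fix a finite set
$\mathcal A\subset[-L,L]$ such that rounding to $\mathcal A$ has mean squared error
at most $10^{-8}$ for every centered Gaussian of variance at most $2$. Both $L$ and
$|\mathcal A|$ are absolute constants. Let $\hat\bu\in\mathcal A^d$ be the output of
the simulator, rounded coordinatewise.

\paragraph{An accurate output is aligned with $W$.}
Suppose $\|W\|\le3$. Let $\x\sim\N(0,\Sigma(W))$ be a real example and let $\bu$ be
its rounding. Given $W$, the variable $\x^TW\x$ has mean $\tr W+\|W\|_F^2/8$ and
variance $2\,\tr((W\Sigma(W))^2)\le Cd$. Moreover, $\tr W/d\to0$ and
$\|W\|_F^2/d\to1$ in probability. So for large $d$, with probability at least $0.98$,
\[
\|W\|\le3,\qquad \x^TW\x\ge d/9,\qquad\|\x\|^2\le4d,\qquad\|\bu-\x\|^2\le10^{-6}d .
\]
These imply $\bu^TW\bu\ge d/12$. Since the simulator is $1/4$-accurate,
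\begin{equation}\label{eq:aligned}
\prob\bigl[\|W\|\le3\ \text{and}\ \hat\bu^TW\hat\bu\ge d/12\bigr]\ge\tfrac12 .
\end{equation}

\paragraph{No direction has a large score.}
For $\bu\in\mathcal A^d$ define
\[
\xi_t=\bu_{S_t}^T\Sigma_{S_t}^{-1}\x_{t,S_t},\qquad
q_t=\bu_{S_t}^T\Sigma_{S_t}^{-1}\bu_{S_t},\qquad
Z_\bu=\sum_{t=1}^m(\xi_t^2-q_t).
\]
By (T1) and the Sherman--Morrison formula, the log-likelihood ratio of the
transcript under $\Sigma+\theta\bu\bu^T$ against $\Sigma$ is
\begin{equation}\label{eq:llr}
\ell_\bu(\theta)=\frac12\sum_t\Bigl(\frac{\theta\xi_t^2}{1+\theta q_t}-\log(1+\theta q_t)\Bigr).
\end{equation}
In particular, $\ell_\bu'(0)=Z_\bu/2$.

\begin{lemma}\label{lem:score}
For every $\Sigma\in\G_2$ we have $\E_\Sigma\max_{\bu}Z_\bu\le Ck(\sqrt{md}+d)$.
\end{lemma}

\begin{proof}
We have $0\le q_t\le\bar q:=2L^2k$. For $\theta>0$, equation~\eqref{eq:llr} gives
\[
\frac2\theta\,\ell_\bu(\theta)\ge\frac{\sum_t\xi_t^2}{1+\theta\bar q}-\sum_tq_t,
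\qquad\text{so}\qquad
Z_\bu\le\theta m\bar q^2+\Bigl(\frac2\theta+2\bar q\Bigr)\ell_\bu(\theta).
\]
Likelihood ratios have mean one, so
$\E\max_\bu\ell_\bu(\theta)\le\log\sum_\bu\E e^{\ell_\bu(\theta)}=d\log|\mathcal A|$.
Take $\theta=\sqrt{d/m}\,/\,\bar q$.
\end{proof}

\paragraph{Concluding part (b).}
Let $p_\bu(W)=\prob_{\Sigma(W)}[\hat\bu=\bu]$, and define the cutoffs
\[
\phi(W)=\min\{1,(4-\|W\|)_+\},\qquad\psi_\bu(W)=\min\{1,(12\,\bu^TW\bu/d)_+\}.
\]
The function $\Phi_\bu=\phi\,\psi_\bu\,p_\bu$ is Lipschitz and vanishes for
$\|W\|\ge4$. Write $\partial$ for the derivative in the direction $\bu\bu^T$.
Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\sum_\bu\E\bigl[\bu^TW\bu\;\Phi_\bu(W)\bigr]=\frac2d\sum_\bu\E\bigl[\partial\Phi_\bu(W)\bigr].
\end{equation}
The integrands on the left are nonnegative, so by~\eqref{eq:aligned} the left side
is at least $d/24$. On the right,
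\[
|\partial\phi|\le\|\bu\|^2\le Cd,\qquad
|\partial\psi_\bu|\le\frac{12\|\bu\|^4}d\le Cd,\qquad
\partial p_\bu=\frac1{16}\,\E_{\Sigma(W)}\bigl[\mathbf 1\{\hat\bu=\bu\}\,Z_\bu\bigr].
\]
We may assume $0\in\mathcal A$, so that $\max_\bu Z_\bu\ge0$. Since
$\sum_\bu p_\bu=1$, equation~\eqref{eq:stein} and Lemma~\ref{lem:score} yield
\[
d\le C+\frac{Ck}d\bigl(\sqrt{md}+d\bigr).
\]
For $d\ge d_0$ and $k\le cd$ this forces $m\ge cd^3/k^2$.

\paragraph{Part (a).}
If $n<1600$, the claim follows from part (b) when $k\le cd$, and from $m\ge1$
otherwise. So let $\epsilon=20/\sqrt n\le1/2$. For $i<i'$ let
$\Sigma^{ii'}=I+\epsilon(\e_i\e_{i'}^T+\e_{i'}\e_i^T)\in\G_2$. Given $n$ full examples,
compare the average of $x_ix_{i'}$ with $\epsilon/2$. By Chebyshev's inequality this
distinguishes $I$ from $\Sigma^{ii'}$ with both error probabilities at most $1/80$.
Let $P_0$ and $P_{ii'}$ be the laws of the transcript under these two covariances.
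Accuracy implies $\TV(P_0,P_{ii'})\ge0.47$, and therefore $\KL(P_0\|P_{ii'})\ge0.4$.

Expand this divergence by the chain rule. A read contributes only if it reveals one
of the attributes $i,i'$ of an example in which the other has already been read. If
the earlier value was $z$, the contribution is
\[
\KL\bigl(\N(0,1)\,\|\,\N(\epsilon z,1-\epsilon^2)\bigr)\le\epsilon^2(1+z^2).
\]
Each of the $mk$ values read is the earlier one for at most $k$ pairs, and under
$P_0$ each is standard normal. Summing over pairs gives
$0.4\binom d2\le2\epsilon^2mk^2$, that is, $m\ge cnd^2/k^2$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

Let $\Pi$ be the orthogonal projection onto the column span of $X$, and let
$\Pi^\perp=I-\Pi$. Below, $c_1$ is a sufficiently small absolute constant. We first
show that hidden attributes keep the output away from this span.

\begin{lemma}\label{lem:far}
Suppose that $1\le j=d-k\le c_1d$ and $m\le c_1d$. For every $\Sigma\in\G_2$ and every
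simulator with budget $k$, with probability at least $0.99$,
\[
\|\Pi^\perp Y\|_F^2\ge c\,\frac jd\,\|Y\|_F^2 .
\]
\end{lemma}

\begin{proof}
We use the conventions of Section~\ref{sec:lowerproof}, and write $\E'$ for
expectation given the transcript. Let $M=\E'X$ and $E=X-M$. By (T2), given the
transcript, the columns $E_t$ are independent with laws $\N(0,\Gamma_t)$. The matrix
$\Gamma_t$ is supported on the $j$ unread coordinates. There it is the inverse of a
principal submatrix of $\Sigma^{-1}$, so its nonzero eigenvalues lie in $[1/2,2]$.

Decompose $Y=MB+R$ with $M^TR=0$, where $B$ and $R$ are functions of the transcript.
Let $B_t$ be the $t$-th row of $B$, and put
\[
U=R-EB=Y-XB,\qquad v=\|R\|_F^2+j\|B\|_F^2 .
\]
Then $\Pi^\perp Y=\Pi^\perp U$. We show that $U$ is large and that $\Pi U$ is small.

We have $\E'\|U\|_F^2=\|R\|_F^2+\sum_t\|B_t\|^2\,\tr\Gamma_t\ge v/2$. By (F4), there is
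an absolute constant $c_2>0$ such that $\|U\|_F^2\ge c_2v$ with probability at least
$0.999$.

Next, $X^TU=E^TR-M^TEB-E^TEB$. Let $\mu$ be the largest squared norm of a row of $M$.
The first two terms satisfy
\begin{align*}
\E'\|E^TR\|_F^2&=\sum_t\tr(R^T\Gamma_tR)\le2m\|R\|_F^2,\\
\E'\|M^TEB\|_F^2&=\sum_t\|B_t\|^2\,\tr(M^T\Gamma_tM)\le2j\mu\|B\|_F^2 .
\end{align*}
For the third, the matrix $\E'(E^TE)^2$ is diagonal, because the sign of each column
of $E$ can be flipped without changing the law. Its $t$-th diagonal entry is
\[
\sum_{s\ne t}\tr(\Gamma_s\Gamma_t)+(\tr\Gamma_t)^2+2\,\tr(\Gamma_t^2)\le8j(m+j).
\]
Hence $\E'\|E^TEB\|_F^2\le8j(m+j)\|B\|_F^2$, and altogether
$\E'\|X^TU\|_F^2\le C(\mu+m+j)v$.

Both $\mu$ and $\|M\|^2$ are convex functions of $M=\E'X$. So Jensen's inequality and
(F1) give $\E\mu\le C(m+\log d)$ and $\E\|M\|^2\le Cd$. By Markov's inequality and
(F2), with probability at least $0.995$,
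\[
\|X^TU\|_F^2\le C(m+j+\log d)\,v,\qquad\|M\|^2\le Cd,\qquad X^TX\succeq\tfrac d4I ,
\]
where $C$ does not depend on $c_1$. For small $c_1$ and large $d$ we then have
$\|\Pi U\|_F^2\le4\|X^TU\|_F^2/d\le c_2v/2$. So $\|\Pi^\perp Y\|_F^2\ge c_2v/2$.
Finally, $\|Y\|_F^2\le\|M\|^2\|B\|_F^2+\|R\|_F^2\le C(d/j)v$.
\end{proof}

We now show that accuracy forces the output to be close to the span.

\begin{lemma}\label{lem:near}
Let $n\le m\le c_1d$, and let $1\le\ell\le d$ be an integer. There is a prior on
$\G_2$ under which every $1/4$-accurate simulator, even one with budget $d$, satisfies
\[
\|Y\|_F^2\ge\frac{nd}4\qquad\text{and}\qquad
\frac{\|\Pi^\perp Y\|_F^2}{nd}\le\Bigl(\frac{Cm}d\Bigr)^\ell+\frac{C^\ell}{\sqrt{nd}}
\]
with probability at least $0.7$.
\end{lemma}

\begin{proof}
\emph{The prior.} Let $\Sigma^{-1}=I+H/8$, where the symmetric matrix $H$ has density
proportional to
\[
\det(I+H/8)^{-m/2}\,\exp(-d\|H\|_F^2/4)\,\mathbf 1\{\|H\|\le4\}.
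\]
Then $\Sigma\in\G_2$. As a function of $H$, the likelihood of $X$ is proportional to
$\det(I+H/8)^{m/2}\exp(-\tr(HXX^T)/16)$. The determinants cancel. Completing the
square shows that, given $X$, the matrix $H$ has the law of $V+W$ conditioned on
$\|V+W\|\le4$, where
\[
V=-\frac{XX^T}{8d}.
\]
If $\|X\|^2\le4d$, then $\|V\|\le1/2$, and by (F1) the conditioning event has
probability at least $1/2$.

\emph{The test statistic.} Call $Y\in\reals^{d\times n}$ \emph{regular} if
$\|Y\|^2\le4d$ and $\|Y\|_F^2\ge nd/4$. Put $a=\|Y\|_F^2/(8nd)$, which lies in
$[1/32,1/2]$ for regular $Y$. Let $W'$ be an independent copy of $W$, let
$\mathrm i=\sqrt{-1}$, and define
\[
f(X,Y)=\frac{\tr\bigl(Y^T(V+aI)^{2\ell}Y\bigr)}{nd},\qquad
F(H,Y)=\frac{\E_{W'}\tr\bigl(Y^T(H+aI+\mathrm iW')^{2\ell}Y\bigr)}{nd}.
\]
The statistic $F$ is real, because $W'$ and $-W'$ have the same law. It does not
involve $X$.

Fix $X$ with $\|X\|^2\le4d$ and a regular $Y$. The entries of $W+\mathrm iW'$ on and
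above the diagonal are independent, and each has a law invariant under complex
rotations. So every nonconstant monomial in them has mean zero, and
\[
\E_WF(V+W,Y)=f(X,Y).
\]
Let $J=V+aI+W+\mathrm iW'$, so that $\|J\|\le1+\|W\|+\|W'\|$. The derivative of
$\tr(Y^TJ^{2\ell}Y)$ in a direction $\Delta$ is a sum of $2\ell$ terms, each of modulus
at most $\|J\|^{2\ell-1}\|\Delta\|_F\|YY^T\|_F$. Also $\|YY^T\|_F\le4d\sqrt n$. By (F3)
and (F1),
\[
\Var_WF(V+W,Y)\le\frac2d\cdot\frac{64\,\ell^2}n\,\E\|J\|^{4\ell-2}\le\frac{C^\ell}{nd}.
\]
Now let $Y$ be any randomized function of $X$, so that $Y$ and $H$ are independent
given $X$. Conditioning on $\|V+W\|\le4$ at most doubles probabilities. So for a
suitable $\eta=C^\ell/\sqrt{nd}$, Chebyshev's inequality gives
\begin{equation}\label{eq:est}
\prob\bigl[\,\|X\|^2\le4d,\ Y\text{ is regular},\ |F(H,Y)-f(X,Y)|>\eta\,\bigr]\le0.01 .
\end{equation}

\emph{A real sample passes the test.} Let $Y^\circ$ consist of the first $n$ columns
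of $X$. On the event of (F2), we have $\|X\|^2\le4d$ and $Y^\circ$ is regular. The
columns of $Y^\circ$ lie in the span of $X$, where the eigenvalues of $-8V$ are those
of $X^TX/d$. For $Y^\circ$, the number $8a$ is an average of diagonal entries of
$X^TX/d$. So by (F2), the restriction of $V+aI$ to the span has norm at most
$C\sqrt{m/d}$, and
\[
f(X,Y^\circ)\le\zeta:=(Cm/d)^\ell .
\]
By~\eqref{eq:est}, with probability at least $0.98$, the matrix $Y^\circ$ is regular and
$F(H,Y^\circ)\le\zeta+\eta$.

\emph{So does the output.} The last event depends only on $(H,Y^\circ)$. Given $H$, the
matrix $Y^\circ$ has law $\N(0,\Sigma)^{\otimes n}$. By accuracy, the output $Y$ of the
simulator is therefore regular and satisfies $F(H,Y)\le\zeta+\eta$ with probability at
least $0.73$. By~\eqref{eq:est} and (F2), with probability at least $0.7$ it is regular
and satisfies $f(X,Y)\le\zeta+2\eta$. Finally, $V$ vanishes on the orthogonal
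complement of the span, so
\[
(V+aI)^{2\ell}\succeq a^{2\ell}\,\Pi^\perp\succeq32^{-2\ell}\,\Pi^\perp .
\]
This gives $\|\Pi^\perp Y\|_F^2/(nd)\le32^{2\ell}(\zeta+2\eta)$.
\end{proof}

\paragraph{Concluding the proof.}
Take a $1/4$-accurate simulator with budget $k$ that uses $m$ examples, and let
$m'=\max\{m,n\}$. Theorem~\ref{thm:lower}(a) gives $m\ge cm'$, so it suffices to bound
$m'$ from below. We may assume $m'\le c_1d$.

Let $j=\min\{d-k,\lfloor c_1d\rfloor\}$ and $\Lambda'=nj^2/d$. Then
$c\Lambda\le\Lambda'\le d^2$. Our simulator is also a simulator with $m'$ examples and
budget $d-j$. Under the prior of Lemma~\ref{lem:near}, the conclusions of
Lemmas~\ref{lem:far} and~\ref{lem:near} hold together with positive probability. So
there is an absolute constant $C_1\ge2$ such that
\[
\frac jd\le\Bigl(\frac{C_1m'}d\Bigr)^\ell+\frac{C_1^\ell}{\sqrt{nd}}
\qquad\text{for all integers }1\le\ell\le d .
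\]
Choose $\ell=\lfloor\log\Lambda'/(2\log(2C_1))\rfloor$. When $\Lambda$ exceeds a large
constant, we have $1\le\ell\le d$ and $\ell\ge c\log\Lambda$. Moreover,
$C_1^\ell\le\sqrt{\Lambda'}/2$, so the last term is at most $j/(2d)$. Therefore
\[
m'\ge\frac d{C_1}\Bigl(\frac j{2d}\Bigr)^{1/\ell}\ge c\,d^{\,1-1/\ell}\ge c\,d^{\,1-C/\log\Lambda},
\]
as claimed. \qed

\end{document}
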